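# Affine Routing Games with Worst-Case Regret: A Factor-Two Threshold for Convergence and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonatomic routing games with affine costs, in which agents know each load only up to a factor $r$ and minimize their worst-case regret. Call a state an $\alpha$-equilibrium if every agent's regret is within a factor $\alpha$ of the best available to her. We show that on general multi-commodity networks, $\alpha=2$ is the exact threshold for both convergence and computation. A 2-equilibrium can be found in polynomial time, and from every state some trajectory of improving moves approaches the set of 2-equilibria. For every $r>1$ and $\alpha<2$, finding an $\alpha$-equilibrium is PPAD-hard, and there are games with states from which no such trajectory approaches one. Finding an exact equilibrium is complete for PPAD with an NP oracle, even for identical agents on a series-parallel network, when numbers are written in binary.

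## 1 Introduction

Equilibrium is a credible prediction in routing games largely because these games have a convex potential. Agents who switch to better routes move the system towards equilibrium, and an analyst can compute where it will end up.

Meir and Parkes (2015) asked how much of this theory survives when agents have no probabilistic beliefs. In their model an agent knows that each load lies within a factor $r$ of its reported value. She minimizes either her *worst-case cost* (WCC) or her *worst-case regret* (WCR). WCC agents with a common $r$ play an ordinary routing game with modified costs. WCR agents do not, since the regret of a route depends on all the routes that were passed over. For them, Meir and Parkes give a weak potential on parallel links, assuming a common $r$ and a convexity condition. To our knowledge, convergence and computation on other networks have remained open.

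The difficulty is that a route that nobody would take can determine which of two other routes has lower regret. Traffic on parts of the unattractive route then influences agents who do not affect that traffic in return. We determine how far this effect takes the game from a potential game.

**Our contribution.** All of our results are for affine costs. In an *$\alpha$-equilibrium*, no agent can divide her regret by more than $\alpha$.

1. *Factor two is always attainable* (Theorem 2). On every network, and for any mixture of uncertainty levels, there is a convex weak potential for 2-equilibria. It gives a polynomial-time algorithm, and improving dynamics whose limit points are 2-equilibria.
2. *Adaptive play cannot guarantee a smaller factor* (Theorem 4). For every $r>1$ and $\alpha<2$, some multi-commodity game has a closed set of states that contains no $\alpha$-equilibrium and that improving moves cannot leave. This holds for every order and speed of the moves. In particular, WCR games need not have a continuous weak potential.
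3. *Computing a smaller factor is PPAD-hard* (Theorem 5). This holds in multi-commodity games for every fixed rational $r>1$ and every $\alpha<2$, even if a best response only requires comparing two given paths.
4. *Exact equilibrium is $\mathrm{PPAD}^{\mathrm{NP}}$-complete* (Theorem 6). With numbers in binary, hardness holds for every fixed rational $r>1$, a single type of agent, and a series-parallel network.

The first result is a short consequence of known tools. The main work is in the other three. In all three, the agents share the same cost functions and the same uncertainty level, which may be arbitrarily close to 1. The longer proofs appear in the appendices.

## 2 Preliminaries

**Nonatomic routing games.** An affine game consists of a directed multigraph $(V,E)$, costs $c_e(t)=a_et+b_e$ with $a_e,b_e\ge0$, and finitely many agent types. Type $i$ has a mass $n_i$, an uncertainty level $r_i\ge1$, a source and a target. Its actions are the simple source–target paths, which form a nonempty set $A_i$. Uncertainty is *homogeneous* if all $r_i$ equal $r$.

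A *state* $\mathbf s$ places a mass $s_{f,i}\ge 0$ on each $f\in A_i$, with $\sum_f s_{f,i}=n_i$. A path is *used* by type $i$ if $s_{f,i}>0$. The total mass on edge $e$ is its load $\bar s_e$.

**Worst-case regret.** A type $i$ agent considers any load in $[\bar s_e/r_i,\ r_i\bar s_e]$ possible, separately for each edge. She therefore sees the cost of $e$ as an interval
$$[\ell_e,u_e]=[c_e(\bar s_e/r_i),\ c_e(r_i\bar s_e)].$$
We write $\ell(X)$ and $u(X)$ for sums over an edge set $X$. The *regret* of $f$ is the largest possible gap between the cost of $f$ and the cost of a cheapest path:
$$R_i(f)=\max_{g\in A_i}\ \big[u(f\setminus g)-\ell(g\setminus f)\big].\tag{1}$$
This is the WCR cost of Meir and Parkes. We call $g$ a *rival* of $f$. Equivalently, $R_i(f)=u(f)-F(f)$, where $F(f)$ is the length of a shortest path when the edges of $f$ have their upper costs and all other edges have their lower costs.

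**Equilibrium and rational moves.** For $\alpha\ge 1$, a state is an *$\alpha$-equilibrium* if $R_i(f)\le\alpha\min_{g\in A_i}R_i(g)$ whenever type $i$ uses $f$. An *equilibrium* is a 1-equilibrium, and one always exists (Schmeidler 1973).

A *move* transfers mass of one type $i$ from a used path $f$ to a path $g$. It is *rational* if $R_i(g)\le R_i(f)$, and *strictly rational* if the inequality is strict. A *rational trajectory* is an absolutely continuous curve of states whose velocity is, at almost every time, a nonnegative combination of moves that are rational at that time.

A continuous function of the state is a *weak $\alpha$-potential* if, from every state that is not an $\alpha$-equilibrium, some rational trajectory lowers it.

**Complexity.** In computational statements all numbers are rational and written in binary, and a state is given by listing its used paths and their masses. PPAD is the class of total search problems that reduce in polynomial time to End-of-Line (Papadimitriou 1994). In that problem, successor and predecessor circuits describe a graph made of directed paths and cycles. One start of a path is given, and another endpoint must be found. The class $\mathrm{PPAD}^{\mathrm{NP}}$ is defined in the same way, except that the two circuits may contain SAT gates.

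## 3 Factor Two Is Always Attainable

Let $M_i(f)=\frac12(\ell(f)+u(f))$ be the *midpoint cost* of $f$ for type $i$.

**Lemma 1** (Kasperski and Zieliński 2006a). *If $g$ minimizes $M_i$ over $A_i$, then $R_i(g)\le2R_i(f)$ for all $f\in A_i$.*

*Proof.* From $M_i(g)\le M_i(f)$ we get
$$u(g\setminus f)-\ell(f\setminus g)\le u(f\setminus g)-\ell(g\setminus f)\le R_i(f).$$
So for all possible loads, $g$ costs at most $R_i(f)$ more than $f$. In turn, $f$ costs at most $R_i(f)$ more than a cheapest path. ∎

Put $\rho_i=\frac12(r_i+1/r_i)$, so that $M_i(f)=\sum_{e\in f}(\rho_ia_e\bar s_e+b_e)$. Agents with costs of this form have a weighted potential (Sekar et al. 2017), namely
$$\psi(\mathbf s)=\sum_e\tfrac12a_e\bar s_e^{\,2}+\sum_i\frac1{\rho_i}\sum_{f\in A_i}s_{f,i}\sum_{e\in f}b_e .$$

**Theorem 2.** *In every affine game, with arbitrary uncertainty levels, $\psi$ is a weak 2-potential. From every state there is a trajectory of strictly rational moves all of whose limit points are 2-equilibria. A 2-equilibrium can be computed in polynomial time.*

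*Proof.* We have $\partial\psi/\partial s_{f,i}=M_i(f)/\rho_i$. Suppose that type $i$ uses a path $f$ with $R_i(f)>2\min R_i$, and let $g$ minimize $M_i$. By Lemma 1,
$$R_i(g)<R_i(f)\quad\text{and}\quad M_i(g)<M_i(f).\tag2$$
The move from $f$ to $g$ is thus strictly rational and lowers $\psi$.

Next, let type $i$ move from each $f$ to each $g$ at rate
$$s_{f,i}\,(R_i(f)-R_i(g))^+\,(M_i(f)-M_i(g))^+ .$$
This vector field is Lipschitz and preserves the compact state space. Along it, $-d\psi/dt$ is a continuous nonnegative function of the state. As a function of time it is integrable and uniformly continuous, so it tends to 0. By (2), it is positive at every state that is not a 2-equilibrium. Hence every limit point is a 2-equilibrium.

Finally, (2) shows that every minimizer of $\psi$ is a 2-equilibrium. In terms of the edge flows of the types, minimizing $\psi$ is a convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al. 1980). Discarding cycles does not increase $\psi$, and the remaining flows decompose into polynomially many paths. ∎

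**Equilibrium quality.** With homogeneous uncertainty, the minimizers of $\psi$ are the WCC equilibria for uncertainty level $\rho=\frac12(r+1/r)$. By the bounds of Meir and Parkes (2018), their social cost $\sum_e\bar s_ec_e(\bar s_e)$ is at most $4/(4\rho-\rho^2)$ times the optimum if $\rho\le2$, and at most $\rho^2/(4\rho-4)$ times the optimum if $\rho\ge2$.

## 4 Below Factor Two

### 4.1 Switches and comparators

Consider an agent who faces the following intervals, where $D^0,D^1\in[0,1]$ and $H$ is large.

```
                         ┌── open:   [1, 1] ──────┐
           ┌── [0,1] ────┴── closed: [1 − D⁰, H] ─┤            side 0
  source ──┤                                      ├── target
           └── [0,1] ────┬── closed: [1 − D¹, H] ─┤            side 1
                         └── open:   [1, 1] ──────┘
```

She never takes a branch marked closed, since its upper cost is too high. The two open paths look identical. Yet by (1), the open path on side $\sigma$ has regret $1+D^{1-\sigma}$. The lower costs of the closed branches can therefore shift the ratio of her regrets from $1:2$ to $2:1$, without changing the midpoint cost of either open path. We let the traffic of other agents set these lower costs.

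A *system* consists of $n\ge2$ *teams*, each divided between sides 0 and 1. Let $x_i\in[0,1]$ be the share of team $i$ on side 1. The *literals* of team $i$ are $x_i$ and $1-x_i$. There are two kinds of teams.

- A *switch* $i$ has two *drives* $D^0,D^1:[0,1]^n\to[0,1]$. Each is the maximum of a given list of affine functions that do not depend on $x_i$. The *ideal regret* of side $\sigma$ is $1+D^{1-\sigma}(x)$.
- A *comparator* has a *default* side and watches one literal $z$ of a switch. Its ideal regret is $(4r^2z-1)^+$ on the default side and $(1-4z)^+$ on the other side.

**Lemma 3.** *Fix $r>1$ and $\eta\in(0,1)$. Every system is realized, in the following sense, by an affine game with homogeneous uncertainty $r$. Each team is a set of types. Each of these types has two designated open paths, one per side, and all remaining types have a single path. Call a state clean if the teams use only open paths.*

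*(a) In every state, any other path of a team's type has more than twice the regret of either open path of that type.*

*(b) In a clean state, the regret of every open path is within $\eta$ of its ideal regret.*

*For rational data, the game can be built in time polynomial in the size of the system and the sum of the absolute values of its coefficients.*

The proof is in Appendix I. By (a), every $\alpha$-equilibrium with $\alpha\le2$ is clean. Also, no rational move adds to the total mass that teams place on other paths. So a rational trajectory that starts in a clean state stays clean.

### 4.2 Convergence

**Theorem 4.** *For every $r>1$ and $\alpha\in[1,2)$ there is an affine game with homogeneous uncertainty $r$ and a nonempty compact set $\mathcal T$ of states, such that $\mathcal T$ contains no $\alpha$-equilibrium and no rational trajectory leaves $\mathcal T$. In particular, the game has no weak $\alpha$-potential.*

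A cycle of best responses is not enough, because nonatomic agents can stop halfway through a step. We use a ring oscillator whose stages hold their values until the preceding stage has almost finished moving.

*Proof.* Let $\delta=(2-\alpha)/60$. Take three groups of $\lceil2/\delta\rceil$ switches, with average shares $y_0,y_1,y_2$. Extend the indices to $\mathbb Z_6$ by $y_{j+3}=1-y_j$. Define
$$D(p,q)=\max\Big\{1-\frac{1-p}{\delta},\ \ p+q-1,\ \ 10\delta q\Big\}.$$
This function maps $[0,1]^2$ to $[0,1]$ and is 1-Lipschitz in $q$.

For a switch $i$ in group $j\in\{0,1,2\}$, let $\hat y$ be the average $y_j$ with $x_i$ replaced by $\frac12$. Give it the drives $D^1=D(y_{j-1},\hat y)$ and $D^0=D(1-y_{j-1},1-\hat y)$. Apply Lemma 3 with $\eta=\delta/2$.

Each $y_j$, for $j\in\mathbb Z_6$, measures the use of one side by one group. Call it *side $j$*, and put $(p,q)=(y_{j-1},y_j)$. In a clean state, every agent of that group has, up to an error of $\delta$,
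$$\text{regret }1+D(1-p,1-q)\text{ on side }j,\qquad\text{regret }1+D(p,q)\text{ on the opposite side}.$$
This has two consequences.

(i) *If $p>\delta$ and $q>1-3\delta$, then no rational move lowers $y_j$.* Indeed, $D(p,q)\ge10\delta(1-3\delta)\ge9\delta$, whereas
$$D(1-p,1-q)=\max\{1-p/\delta,\ 1-p-q,\ 10\delta(1-q)\}\le3\delta .$$

(ii) *In an $\alpha$-equilibrium with $p\ge1-2\delta$ and $D(p,q)\ge1-4\delta$, we have $y_j=1$.* Here $D(1-p,1-q)\le10\delta$. So side $j$ has regret at most $1+11\delta$, and the opposite side has regret at least $2-5\delta>\alpha(1+11\delta)$.

Let $\mathcal T_j$ be the set of clean states with $y_{j-1}\ge1-2\delta$ and $y_j\ge1-2\delta$. The union $\mathcal T=\bigcup_j\mathcal T_j$ is nonempty and compact.

Suppose that $\mathcal T_j$ contains an $\alpha$-equilibrium. Then $D(y_{j-1},y_j)\ge1-4\delta$, so $y_j=1$ by (ii). Since $D(1,q)=1$ for all $q$, three more applications of (ii) give $y_{j+1}=y_{j+2}=y_{j+3}=1$. This contradicts $y_{j+3}=1-y_j$.

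Now consider a rational trajectory that is in $\mathcal T_j$ at some time. We may assume $y_{j+1}<1-2\delta$. Otherwise the state is also in $\mathcal T_{j+1}$ and has $y_{j+2}=1-y_{j-1}\le2\delta$, so we can replace $j$ by $j+1$. Thus $y_{j-2}=1-y_{j+1}>2\delta$.

By continuity, the hypothesis of (i) holds for both indices $j-1$ and $j$ during some interval that starts at this time. In that interval neither $y_{j-1}$ nor $y_j$ decreases, so the trajectory stays in $\mathcal T_j$. As $\mathcal T$ is closed, the trajectory stays in $\mathcal T$ forever.

Finally, a weak $\alpha$-potential would attain its minimum over $\mathcal T$. The minimizer is not an $\alpha$-equilibrium, and no rational trajectory from it lowers the potential, which is a contradiction. ∎

### 4.3 Computation

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al. 2022). An instance is a set of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following constraints.

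- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 5.** *For every fixed rational $r>1$ and every $\alpha\in[1,2)$, it is PPAD-hard to find an $\alpha$-equilibrium of an affine game with homogeneous uncertainty $r$. This holds even if each type has at most two paths that are ever best responses, and these paths are given.*

*Proof.* Create a team for each node, as follows.

- The output of a NOR gate with inputs $i,j$ is a switch with $D^1=\max\{0,1-x_i-x_j\}$ and $D^0=\max\{x_i,x_j\}$.
- For a PURIFY gate with input $i$, add an auxiliary switch $i'$ with $D^1=x_i$ and $D^0=1-x_i$. One output is a comparator that watches $x_{i'}$ and has default side 0. The other is a comparator that watches $1-x_{i'}$ and has default side 1.

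Apply Lemma 3 with a rational $\eta\le(2-\alpha)/4$. Given an $\alpha$-equilibrium, assign node $i$ the value $x_i$ if $x_i\in\{0,1\}$, and $\bot$ otherwise.

A switch with $D^\sigma=1$ and $D^{1-\sigma}=0$ is entirely on side $\sigma$, because $2-\eta>\alpha(1+\eta)$. So the NOR gates are satisfied, and $x_{i'}=x_i$ whenever $x_i\in\{0,1\}$.

Since $1-\eta>\alpha\eta$, a comparator is entirely on its default side if $z=0$, and entirely on the other side if $z\ge\frac12$. At least one of $x_{i'}$ and $1-x_{i'}$ is at least $\frac12$, so some output of each PURIFY gate is in $\{0,1\}$. If $x_{i'}\in\{0,1\}$, both outputs equal $x_{i'}$.

The last claim of the theorem follows from Lemma 3(a). ∎

## 5 Exact Equilibria

In general, even a single best response is NP-hard to find (Averbakh and Lebedev 2004). The next theorem shows how this difficulty combines with that of finding a fixed point.

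**Theorem 6.** *Finding an equilibrium of an affine game, with arbitrary uncertainty levels, is in $\mathrm{PPAD}^{\mathrm{NP}}$. For every fixed rational $r>1$, it is $\mathrm{PPAD}^{\mathrm{NP}}$-hard already for a single type with uncertainty $r$ on a series-parallel network.*

In particular, the problem is NP-hard. Unless NP = coNP, it does not reduce to computing a Nash equilibrium of a bimatrix game, or to any other total NP search problem (Megiddo and Papadimitriou 1991).

**Block games.** Fix a rational $r>1$ and put $\kappa=1/r^2$. A *block game* has blocks $k=1,\dots,K$, with rational parameters $a_k\ge0$ and $\beta_k$. A strategy $o$ selects an option $o_k\in\{0,1,2\}$ in every block. We call these options *write*, *idle* and *read*, respectively.

The feasible strategies form a nonempty set $O$, given by linear equations with integer coefficients in the indicators $[o_k=j]$. For a distribution on $O$, let $\xi_k$ be the probability of writing in block $k$, and let
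$$\mathrm{cost}(o)=\sum_k\Big(a_k\xi_k[o_k=0]+\beta_k[o_k=1]-\kappa a_k\xi_k[o_k=2]\Big).$$
The distribution is *$\varepsilon$-stable* if every strategy in its support minimizes this cost over $O$ up to an additive error $\varepsilon$.

Theorem 6 follows from the next three lemmas, which are proved in Appendix II.

**Lemma 7.** *From an End-of-Line instance with SAT gates, one can build in polynomial time a block game and a number $\varepsilon>0$ with the following property. Every strategy in the support of an $\varepsilon$-stable distribution contains a solution of the instance, in designated blocks.*

**Lemma 8.** *From a block game and $\varepsilon>0$, one can build in polynomial time an affine game with a single type, uncertainty $r$ and a series-parallel network. From any equilibrium of this game, an $\varepsilon$-stable distribution can be computed in polynomial time.*

**Lemma 9.** *Every affine game with rational data has a rational equilibrium, and finding one is in $\mathrm{PPAD}^{\mathrm{NP}}$.*

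## 6 Discussion

**Related work.** The model and the question of convergence come from Meir and Parkes (2015). The follow-up work of Sekar et al. (2017) and Meir and Parkes (2018) treats perceived costs that add up over edges, which covers WCC but not WCR. Ordóñez and Stier-Moses (2010) and Dietrich et al. (2019) study other robust and regret-based solution concepts for routing.

Klimm and Warode (2020) prove PPAD-completeness for routing with affine costs that differ between players. In our hard instances all agents agree on costs and on uncertainty. Hart and Mas-Colell (2003) rule out general convergence of uncoupled dynamics. Theorem 4 restricts only the direction of the moves, so it also applies to a coordinator who knows the whole game. The oscillator in its proof borrows the twisted ring counter and the use of hysteresis from circuit design.

For a single agent, the midpoint guarantee is due to Kasperski and Zieliński (2006a). The same authors (2026) give lower bounds for several single-agent problems, including $4/3$ for assignment under the Unique Games Conjecture. Theorem 5 is independent of such bounds, because its best responses are easy. Using Pure-Circuit to obtain a tight constant follows Deligkas et al. (2022).

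Lemma 8 builds on the way Kasperski and Zieliński (2006b) encode a partition problem as regret minimization in a series-parallel graph. Their intervals are part of the input, whereas ours must be produced by the equilibrium traffic. Lemma 7 combines the lexicographic treatment of oracle answers by Krentel (1988) with the encoding of fixed points by imitation (McLennan and Tourky 2005; Babichenko 2016). The dynamics in Theorem 2 are a variant of those of Smith (1984).

### 6.1 Conclusions

With affine costs, regret minimizers keep a weak potential and an efficient algorithm up to a factor of two in regret. On general networks the first is lost at every smaller factor, and so is the second unless PPAD has polynomial-time algorithms. The threshold does not depend on the amount of uncertainty, as long as there is some.

Two questions remain. Theorems 4 and 5 use many source–target pairs, and we do not know the threshold for a single pair. The hardness in Theorem 6 uses exponentially large numbers, and we do not know the complexity on series-parallel networks when the numbers are small.

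## Appendix I: Realizing a System

We prove Lemma 3. The network has to meet two requirements. A team must influence others while barely congesting itself. The edges that teams share must also create no useful shortcuts, for agents or for their rivals.

**Branches.** Every side of every team has exactly one open branch, and possibly some closed ones. A branch has a base value $\beta\ge0$ and weights $w_z\ge0$ on literals $z$ of other teams.

- An open branch of a switch has $\beta=1$ and zero weights.
- For each affine function $k$ in the list for $D^\sigma$, the switch has a closed branch on side $\sigma$ with $\beta+\sum_zw_zz=1-k(x)$. We use at most one literal of each team. Then $\beta$ is the minimum of $1-k$ on the cube, so it is nonnegative.
- The default branch of a comparator has $\beta=0$ and weight 4 on the watched literal. Its other branch has $\beta=1$ and zero weights. Both are open.

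Let $W$ be the sum of all weights, and let $N=\lceil12r^2W/\eta\rceil+1$.

**The network.** Number the teams modulo $n$. Team $i$ has mass $\mu_i=1$ if it is a switch, and $\mu_i=N^{-2}$ if it is a comparator. This mass is divided equally among $N$ types. These types have separate sources and a common target, which has no outgoing edges.

Two *lanes* leave each source, one per side. The $N$ lanes of a side end at the tail of a common *trunk* edge. From the head of the trunk, a zero-cost edge leads to each branch of that side. A branch begins with a *gate* edge and ends at the team's target.

Each lane shares exactly one edge, a *crossing*, with each branch of each other team. Fix an order of the lanes, and of the branches, within every team.

- A lane of team $i$ crosses the branches of teams $i+1,\dots,i+n-1$, in this order.
- A branch of team $j$ crosses the lanes of teams $j+1,\dots,j+n-1$, in this order.

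A zero-cost edge leads to the first crossing of each lane and of each branch. Two *links* of constant cost leave every crossing, and each leads to the next crossing or to the end of its lane or branch. For a lane of team $i$ and a branch of team $j$, the *lane link* costs $Nn^2\Lambda$. The *branch link* costs $((i-j)\bmod n)\,\Lambda$. The number $\Lambda$ is chosen last.

A path is *straight* if it consists of one lane of its type, the trunk of that side, and one branch of that side. It is open or closed according to its branch. The *toll* of a path is the total cost of its links.

**Claim.** *All straight paths of a type have the same toll. The toll of any other path of that type is larger by at least $\Lambda$.*

*Proof.* By symmetry, consider team 0. Let $\nu$ be the number of branches of the other teams. Each team has $2N$ lanes, so a straight path has toll
$$\nu Nn^2\Lambda+2N\Lambda\sum_{i=1}^{n-1}i\ \le\ (\nu+1)Nn^2\Lambda-\Lambda.$$
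This settles paths with more than $\nu$ lane links.

Follow any remaining path from its source. Let $i$ and $j$ be the teams of the lane and the branch at its current crossing. It starts with $i=0$, on the first branch of team 1. A lane link advances it to the next branch, and a branch link advances it to the next lane. After the lanes of team $j-1$, a branch of team $j\neq0$ leads to a dead end. So $0\le i<j\le n-1$ holds until the path takes its $\nu$-th lane link, which it must take in order to reach its target.

If that link is on a lane of team 0, the path arrives at a trunk of team 0. Having no lane links left, it then follows a whole branch. It is straight unless it took an earlier branch link, and such a link adds at least $\Lambda$.

Otherwise the path arrives at the first branch of team 0 and follows it to the end. Altogether it leaves every lane of each team $i\ge1$ by a branch link. That link costs $i\Lambda$ if $j=0$, and $(i+n-j)\Lambda>i\Lambda$ if $j>i$. The path also leaves a lane of team 0 by a branch link, which adds at least $\Lambda$. ∎

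**Costs of crossings.** Consider a lane of team $i$, and let $z$ be the literal that measures the lane's side. Its crossing with a branch has cost function $(rw_z/\mu_i)\,t$, where $w_z$ is the weight of that branch on $z$. Only teams use crossings, and their total mass is at most $n$. So in every state, the upper costs of all crossings sum to at most $Q=r^2WN^3n$.

**Costs of trunks and gates.** Let $H=3Q+9+\max\beta$ and $J=H/(r^2-1)$. We want the following intervals.

| Edge | Interval |
|---|---|
| trunk of a switch | $[J,\ J+1]$ |
| trunk of a comparator | $[J,\ J]$ |
| gate of an open branch | $[J+\beta,\ J+\beta]$ |
| gate of a closed branch | $[J+\beta,\ J+H]$ |

To obtain $[\lambda,\lambda+\omega]$, add a type of mass $B$ whose source and target are the ends of the edge. No other edge leaves its source, so this type has a single path. Give the edge the cost function
$$\frac{\omega}{B(r-1/r)}\,t+\lambda-\frac{\omega}{r^2-1}.$$
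The intercept is nonnegative, and at load $B$ the interval is exactly $[\lambda,\lambda+\omega]$. Choose $B$ so large that an additional load of $n$ raises each endpoint by at most $\eta/8$.

Finally, let $Q'\ge Q+3$ bound the total upper cost of all edges other than links, in every state. Set $\Lambda=4Q'$. The size of the game and all its numbers satisfy the stated polynomial bound.

**Proof of (a).** By the Claim, a rival that is not straight contributes at most $Q'-\Lambda<0$ to (1) for a straight path, so it can be ignored. Between two straight paths, the tolls and the terms $J$ cancel. An open path therefore has regret at most $Q+3$.

A closed path has regret at least $H-Q-2>2(Q+3)$, by comparison with the open path on its side. A path that is not straight has regret at least $\Lambda-Q'>2(Q+3)$, by comparison with any straight path.

**Proof of (b).** Consider a crossing of positive weight in a clean state. Its lane contributes a load of at most $\mu_i/N$. Its branch contributes load only if the branch belongs to a comparator. In that case $\mu_i=1$, and the contribution is at most $N^{-2}$. This gives two estimates.

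- The crossings on any one lane have total upper cost at most $2r^2W/N$.
- The crossings on any one branch have total lower and upper costs within $r^2W/N$ of $\sum_zw_zz$ and $r^2\sum_zw_zz$, respectively.

A team's lanes do not cross its own branches. So two straight paths of one type are edge-disjoint if their sides differ, and otherwise share just the lane and the trunk.

Now replace the cost of the crossings on the type's lanes by zero, and the totals on its branches by the values above. Give trunks and gates the intervals in the table. Each relevant term of (1) changes by at most $6r^2W/N+4\cdot\eta/8\le\eta$.

After this replacement, consider the open path on side $\sigma$ of a switch. Its rivals contribute the following amounts.

- The other open path contributes 1.
- A closed branch on side $\sigma$, for the function $k$, contributes $k(x)\le1$.
- A closed branch on side $1-\sigma$, for the function $k$, contributes $1+k(x)$.

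As drives are nonnegative, the maximum is $1+D^{1-\sigma}(x)$. A comparator chooses between the intervals $[4z,4r^2z]$ and $[1,1]$, which gives its ideal regrets. ∎

## Appendix II: Exact Equilibria

We use the standard equivalence between End-of-Line and approximate fixed points (Papadimitriou 1994; Daskalakis et al. 2009; Etessami and Yannakakis 2010).

**(B1)** An End-of-Line instance determines an $L$-Lipschitz map $\Phi:[0,1]^d\to[0,1]^d$ and a number $\gamma>0$. The dimension $d$ and the bit lengths of $L$ and $\gamma$ are polynomial. In polynomial time one can evaluate $\Phi$ to any given number of bits, and convert any rational $p$ with $\|\Phi(p)-p\|\le\gamma$ into a solution.

**(B2)** Conversely, finding such a $p$ for a given Lipschitz map, with $L$ and $\gamma$ in binary, reduces in polynomial time to End-of-Line.

Both reductions only evaluate the given circuits or map. They therefore remain valid when evaluation uses a SAT oracle.

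### Proof of Lemma 7

**Transcripts.** Take $\Phi$ from (B1), with the Euclidean norm. Choose a negative power of two $h$, of polynomial bit length, such that $\zeta=2h\sqrt d$ satisfies $(2L+2)\zeta\le\gamma$. Consider the grid $\{0,h,\dots,1-h\}^d$.

Build a circuit with $m$ SAT gates, numbered in topological order, that takes a grid point $p$ and has two outputs. The first is a grid point $q$ with $\|q-\Phi(p)\|\le\zeta$. The second is the result of the conversion in (B1), run on $p$ for its polynomial time bound.

A *transcript* consists of $p$, an answer $A_t\in\{0,1\}$ for each SAT gate, a satisfying assignment for each query answered 1, and the resulting wire values. A circuit without SAT gates can check a transcript. For a fixed $p$, the correct answer string is the lexicographically largest one that appears in a transcript, since the first wrong answer must be a 0 in place of a 1.

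For a distribution over transcripts, let $\bar q$ be the mean of $q$. We will implement the cost
$$\|p\|^2-2\,p\cdot\bar q-h^2\sum_{t=1}^m2^{-t}A_t.\tag3$$

**Bits and constraints.** Represent each bit of the transcript, and each product of two bits of $p$, by the indicator $[o_k=1]$ of a block with $a_k=0$. The parameters $\beta_k$ then give the first and last terms of (3).

Any condition checked by an ordinary circuit can be imposed by linear equations, using additional blocks of zero cost. Indeed, for bits, $v=\mathrm{NAND}(v',v'')$ holds exactly when $v'+v''+2v-2$ equals a slack bit.

**Couplers.** The middle term of (3) has the form $-\sum_{i,j}B_{ij}z_i\bar z_j$ with $B_{ij}\ge0$. Here $z_i$ ranges over the bits of $p$, $z_j$ ranges over the bits of $q$, and $\bar z_j$ is the mean of $z_j$.

Fix an integer $N$ with $\kappa(N-1)\ge2$. An *$(i,j)$-coupler of strength $a$* consists of $N$ blocks with $a_k=a$ and $\beta_k=0$. A strategy freely picks one of them. It writes in that block if $z_j=1$, reads in the other $N-1$ blocks if $z_i=1$, and idles in all remaining cases.

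The values $\xi_k$ in a coupler sum to $\bar z_j$. So picking block $k$ costs
$$a(z_j+\kappa z_i)\,\xi_k-\kappa az_i\bar z_j .$$
Consider an $\varepsilon$-stable distribution. If $\xi_k>0$, then some strategy in the support has $z_j=1$ and picks $k$. It could pick any other block of the coupler, so $a(\xi_k-\min\xi)\le\varepsilon$. Hence $a|\xi_k-\bar z_j/N|\le\varepsilon$ for all blocks of the coupler. For every feasible strategy, the cost of the coupler is then within $2\varepsilon$ of
$$\frac{a\bar z_j}{N}\big(z_j-\kappa(N-1)z_i\big).$$

Use an $(i,j)$-coupler of strength $a_{ij}=NB_{ij}/(\kappa(N-1))$ for each pair. Add a $(j,j)$-coupler of strength $\sum_ia_{ij}/(\kappa(N-1)-1)$ for each $j$. The terms in $z_j\bar z_j$ cancel, and $-\sum B_{ij}z_i\bar z_j$ remains.

**Reading the solution.** Let $P$ be the number of couplers, and choose $\varepsilon$ with $(4P+1)\varepsilon<h^22^{-m}$. Every transcript in the support then minimizes (3) up to an error below $h^22^{-m}$. Its answers are correct, since otherwise the correct transcript for the same $p$ would be cheaper by at least $h^22^{-m}$.

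Comparing with a grid point nearest to $\bar q$ gives $\|p-\bar q\|^2\le(d+2)h^2\le\zeta^2$. So any two points $p$ in the support are within $2\zeta$ of each other. As $\bar q$ is an average of their outputs $q$, each such $p$ has $\|\bar q-\Phi(p)\|\le\zeta+2L\zeta$. Therefore $\|\Phi(p)-p\|\le\gamma$, and the second output in the transcript is a solution. ∎

### Proof of Lemma 8

Let $\Gamma=1+\varepsilon+\sum_k(a_k+|\beta_k|)$.

**One equation.** Add a zero-cost mirror $k'$ of each block $k$, with the constraint $o_k+o_{k'}=2$. If $K$ now counts all blocks, then $\sum_ko_k=K$ on $O$.

Write the constraints as $E_t(o)=0$. For an integer $B$ larger than all values $|E_t|$, the expression $E^*=\sum_tB^tE_t$ vanishes exactly on $O$. Let the integer $B'$ exceed the sum of the absolute values of the coefficients of $E^*$, including its constant. Then $E^*+B'(\sum_ko_k-K)$ also vanishes exactly on $O$, and it is strictly increasing in each $o_k$. After scaling,
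$$O=\Big\{o:\ \Theta(o):=\sum_k\theta_k(o_k)=T\Big\},\qquad0=\theta_k(0)<\theta_k(1)<\theta_k(2),$$
where $T\ge0$ and all $\theta_k(j)$ are integer multiples of $16\Gamma$. Put $T'=T+4\Gamma$.

**The network.** There is one unit of agents. An edge $\langle b;y\rangle$ has cost function $b+yt/r$. At load $x$ its interval is $[b+\kappa yx,\ b+yx]$.

We allow $b<0$. The network will be acyclic, so all intercepts can be made nonnegative by adding the differences of a node potential that increases quickly in topological order. This adds the same constant to every path and changes no regret.

A *spine edge of width $\omega$* is $\langle-\kappa\omega/(1-\kappa);\ \omega/(1-\kappa)\rangle$. Its interval at load 1 is $[0,\omega]$, and both endpoints are lower at smaller loads. Writing $\theta_j$ for $\theta_k(j)$, block $k$ consists of:

- two spine edges in series, of widths $\theta_1$ and $\frac32\theta_2-\theta_1$;
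- an *idle edge* $\langle\theta_2-\frac12\theta_1+\beta_k;\ 0\rangle$, parallel to the second spine edge;
- a *write edge* $\langle\theta_2;\ a_k/\mu\rangle$, parallel to all of the above.

The three routes through the block are its three options. Reading means taking both spine edges.

The network is a series composition of three parts. The first is a *guard* edge $\langle0;Y'\rangle$. The second is an *active* edge $\langle0;Y/\mu\rangle$ in parallel with a *passive* edge $\langle C;0\rangle$. The third is the sequence of blocks. In parallel with all of this runs a *bypass* edge $\langle Y'+C+T';\ 0\rangle$.

Let $S$ be $T'+\Gamma$, plus the sum of $|b|$ over all block edges, plus the sum of $y$ over all spine edges. Set
$$\mu=\frac{\varepsilon}{8S},\qquad Y=\frac{16S\Gamma}{\kappa(1-\kappa)\varepsilon},\qquad C=\frac{1+\kappa}2\,Y,\qquad Y'=\frac{3Q}{1-\kappa}.$$
Here $Q$ is the sum of $|b|+y$ over all edges other than the guard and the bypass. Fix an equilibrium.

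**Step 1: the bypass is unused.** Its regret is at least $(1-\kappa)Y'-Q=2Q$, while every other path has regret at most $Q$.

So the guard has load 1. Any other path consists of the guard, an edge $\chi$ that is active or passive, and a vector $o$ of options. Let $u(o)$ and $F(o)$ refer to the sequence of blocks alone. Both are sums over blocks. Let $v$ be the upper cost of the active edge, and put $F(\text{active})=\min\{v,C\}$ and $F(\text{passive})=\min\{\kappa v,C\}$. Then
$$R(\chi,o)=u(\chi)+u(o)-\min\{F(\chi)+F(o),\ C+T'\}.\tag4$$

**Step 2: the active mass is close to $\mu$.** For every $o$ we have $|F(o)|\le S$ and $u(o)\ge-S$. If $o$ reads everywhere, then also $u(o)\le S$. So (4) is always at least $u(\chi)-F(\chi)-2S$, and for this particular $o$ it is at most $u(\chi)-F(\chi)+2S$.

The value of $u(\chi)-F(\chi)$ for the active edge, minus its value for the passive edge, is
$$\Delta(v)=(v-C)^+-(C-\kappa v)^+.$$
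This function increases with slope at least $\kappa$, and $\Delta(Y)=0$. If the active edge is used then $\Delta(v)\le4S$, and otherwise $v=0$. If the passive edge is used then $\Delta(v)\ge-4S$, and otherwise $v=Y/\mu>Y$. In all cases,
$$|v-Y|\le4S/\kappa.\tag5$$
Hence $v\ge C$, and the active mass $\mu v/Y$ lies in $(0,2\mu]$.

**Step 3: passive agents read everywhere.** By (5), $F(\text{passive})+F(o)\le\kappa Y+5S\le C$. So for a passive agent, (4) is a constant plus the sum of her regrets within the separate blocks.

Within a block, and at any loads, reading has regret at most $\frac12\theta_2$. Writing has regret at least $\theta_2$. Idling has regret at least $\theta_2-\frac12\theta_1+\beta_k>\frac12\theta_2$. So reading is strictly best.

**Step 4: active agents play the block game.** Let $\xi_k$ be the fraction of active agents who write in block $k$. Call the loads *ideal* if each spine edge has load 1 and each write edge has load $\mu\xi_k$.

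By Steps 2 and 3, the actual spine loads are at least $1-2\mu$, and the actual write loads are $\mu\xi_kv/Y$. Passing to the ideal loads therefore changes each term of (1) by at most
$$2\mu S+\frac{4S\Gamma}{\kappa Y}\le\frac\varepsilon2 .$$
By (4), active agents thus minimize
$$\tilde R(o)=u(o)-\min\{F(o),T'\},$$
evaluated at the ideal loads, up to an error of $\varepsilon$. At these loads, block $k$ contributes the following amounts.

| Option | $u$ | $F$ |
|---|---|---|
| write | $\theta_2+a_k\xi_k$ | $0$ |
| idle | $\theta_2+\frac12\theta_1+\beta_k$ | $\theta_1$ |
| read | $\frac32\theta_2$ | $\theta_2+\kappa a_k\xi_k$ |

Let $c^*=\sum_k\theta_k(2)-T/2$. There are three cases.

- If $\Theta(o)=T$, then $F(o)<T'$, so $\tilde R(o)=c^*+\mathrm{cost}(o)\le c^*+\Gamma$.
- If $\Theta(o)\le T-16\Gamma$, then $\tilde R(o)\ge u(o)-F(o)\ge c^*+7\Gamma$.
- If $\Theta(o)\ge T+16\Gamma$, then $\tilde R(o)\ge u(o)-T'\ge c^*+3\Gamma$.

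Since $O$ is nonempty and $\varepsilon<\Gamma$, active agents use only strategies in $O$. By the first case, their distribution is $\varepsilon$-stable. ∎

### Proof of Lemma 9

**An approximate equilibrium.** Let $\bar n=\sum_in_i$. At a rational load vector in the box $[0,\bar n]^E$, the regret of a given path takes one shortest-path computation. An NP oracle therefore finds the lexicographically first best path of each type in polynomial time. Sending each type along this path gives a new load vector in the box.

Interpolate this map linearly on the standard triangulation of a grid of mesh $h$. The result is a Lipschitz map $G$ of the box to itself, which can be evaluated with the oracle. By (B2), finding $x$ with $\|G(x)-x\|_\infty\le h$ is in $\mathrm{PPAD}^{\mathrm{NP}}$, for any $h$ of polynomial bit length.

The vector $G(x)$ is the load vector of a state $\tilde{\mathbf s}$ that uses at most $|E|+1$ paths per type. Each of these paths is best at some load vector within $2h$ of $G(x)$. So in $\tilde{\mathbf s}$ its regret is within $\lambda h$ of the minimum, where $\lambda$ has polynomial bit length and does not depend on $h$.

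**Rounding.** For each $f\in A_i$, let $g_{f,i}$ be the rival returned by the shortest-path computation in $\tilde{\mathbf s}$. Consider a linear program whose variables are a state supported on the paths used in $\tilde{\mathbf s}$, a number $v_i$ for each type, and $\tau\ge0$. It minimizes $\tau$ subject to
$$u(f\setminus g)-\ell(g\setminus f)\le v_i+\tau\qquad\text{for all }f\text{ used by type }i\text{ in }\tilde{\mathbf s}\text{ and all }g\in A_i,$$
$$u(f\setminus g_{f,i})-\ell(g_{f,i}\setminus f)\ge v_i\qquad\text{for all }f\in A_i .$$
Here $u$ and $\ell$ are those of type $i$, and they are affine in the state.

The state $\tilde{\mathbf s}$, with $v_i$ equal to the minimum regret of type $i$, is feasible with $\tau=\lambda h$. The number of variables and the bit length of each constraint are polynomial in the size of the game, independently of $h$. So a positive optimum would be at least $2^{-\pi}$, where $\pi$ is polynomial in that size. Choose $h$ in advance so that $\lambda h<2^{-\pi}$. The optimum is then 0.

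At a feasible point with $\tau=0$, every used path of type $i$ has regret at most $v_i$, and every path of type $i$ has regret at least $v_i$. Such a point is an equilibrium. An NP oracle finds violated constraints, so the ellipsoid method finds a rational one in polynomial time with the oracle (Grötschel et al. 1988).

It remains to move this last oracle computation into the End-of-Line instance. Extend the graph at every endpoint, other than the given one, by one new vertex whose name includes the equilibrium computed from that endpoint. Circuits with SAT gates can describe the extended graph. An equilibrium can then be read directly from any solution. ∎
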